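\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bzero}{\mathbf{0}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Vector Gaussian Secret Key Region with One-Way Public and Private Communications}
\author{Claude}
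\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Cao determined the secret key rates obtainable from memoryless vector Gaussian sources when Alice sends Bob one public and one private message, both of limited rate. We give a short proof of their theorem in the same setting: the source and noise covariances are positive definite, no degradedness is assumed, and the rate of leakage must vanish. We diagonalize the two conditional covariances of Alice's source, given Bob's observation and given Eve's. In these coordinates one explicit enhancement of Bob works for all rates, and the converse follows from the classical entropy power inequality, applied once per coordinate. No single-letter characterization, optimality conditions or matrix extremal inequalities are needed. The proof also gives the region as a water-filling formula, and shows that one of the two matrix parameters in the original statement can be set to zero.
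\end{abstract}

\section{Introduction}

Maurer \cite{M93} and Ahlswede and Csisz\'ar \cite{AC93} showed that two terminals, Alice and Bob, can turn correlated observations into a key by talking in public, while keeping the key from an eavesdropper, Eve. For discrete sources and one-way communication of limited rate, the optimal key rate is due to Csisz\'ar and Narayan \cite{CN00}.

Watanabe and Oohama solved the scalar Gaussian case in closed form \cite{WO10}. For vector Gaussian sources they expressed the key rate as a nonconvex matrix program, and found its limit at infinite communication rate in terms of generalized eigenvalues \cite{WO11}. Liu, Cuff and Verd\'u \cite{LCV16} obtained a water-filling formula for sources that split into independent scalar components, which requires two matrices to commute. Without that condition, they found the slope of the tradeoff at rate zero.

This paper concerns the model of Xu and Cao \cite{XC20}, in which Alice also has a private link to Bob. Their Gaussian theorem \cite[Theorem 2]{XC20} describes the achievable rates by two positive semi-definite matrices. Its converse starts from a single-letter region with two auxiliary random variables. For each supporting hyperplane, it derives the Karush--Kuhn--Tucker (KKT) conditions of a matrix program and builds an enhanced source from the multipliers, following \cite{WSS06}. It then invokes two extremal inequalities, one of Costa type \cite{LLPS10} and one from the compound broadcast channel \cite{WLSSV09}. Xu and Chen \cite{XC21} later proved inequalities of this kind without enhancement, using KKT conditions and Fisher information along a monotone path.

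The obstacle in the vector case is that neither Bob's nor Eve's observation need be a degraded version of the other, and that the three covariance matrices of the model cannot in general be diagonalized together. We observe that only two matrices matter: the conditional covariances of Alice's source given each of the other observations. Two positive definite matrices can always be diagonalized together. Having done so, we replace Bob's observation by Eve's, supplemented with one scalar measurement of each coordinate on which Bob was better informed. Given Eve's observation the coordinates are then independent, and the entropy power inequality (EPI) bounds each of them sharply. The argument applies directly to a code of length $n$. The theorem for discrete sources in \cite{XC20} is neither used nor reproved.

The closest earlier proof is that of Watanabe and Oohama \cite{WO11}, for the case without a private link. The plan of enhancing Bob, conditioning on Eve and using the ordinary EPI is theirs. Their enhancement is defined by the KKT multipliers at each boundary point, so they must verify constraint qualifications, several matrix orderings, and the preservation of the optimal value. Ours is written down once, and none of these steps arises. Related explicit enhancements were used by Bustin \emph{et al.} \cite{BLPS09} for the wiretap channel, by way of generalized eigenvalues, and by Unal and Wagner \cite{UW16} for source coding with side information. Splitting the rate among independent coordinates, and the coding scheme that we use, follow \cite{LCV16}. The contribution here is the choice of coordinates and enhancement that makes these tools apply to all the sources in the model.

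Section II states the model and the theorem. Section III proves the converse in water-filling form, and Section IV identifies that form with the matrix region of \cite{XC20}. Section V concludes. Achievability is a standard random coding argument and is given in the Appendix.

\section{Problem Statement and Main Result}

\subsection{Vector Gaussian Sources}

Logarithms are natural. Alice, Bob and Eve observe $\bX^n$, $\bY^n$ and $\bZ^n$, respectively, which consist of $n$ independent copies of
\begin{equation}
\bX,\qquad \bY=\bX+\bN_Y,\qquad \bZ=\bX+\bN_Z .
\end{equation}
Here $\bX,\bN_Y,\bN_Z$ are centered jointly Gaussian vectors in $\mathbb{R}^p$ with covariances $\bK,\bK_Y,\bK_Z\succ\bzero$. The pair $(\bN_Y,\bN_Z)$ is independent of $\bX$, and its two members may be correlated.

In a code of length $n$ and rates $(R_K,R_1,R_2)$, Alice computes from $\bX^n$ a key $K_1$, a public message $M_1$ and a private message $M_2$. Their alphabets have at most $e^{nR_K}$, $e^{nR_1}$ and $e^{nR_2}$ elements. Bob computes a key $K_2$, in the same alphabet as $K_1$, from $(\bY^n,M_1,M_2)$. Put
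\begin{equation}
P_e^{(n)}=\Pr\{K_1\ne K_2\},\qquad R_L^{(n)}=\max_{j\in\{1,2\}}\frac1n I(K_j;\bZ^n,M_1).
\end{equation}

\begin{definition}
A nonnegative triple $(R_K,R_1,R_2)$ is \emph{achievable} if some sequence of codes with these rates has $P_e^{(n)}\to0$, $R_L^{(n)}\to0$ and $H(K_1)/n\to R_K$.
\end{definition}

The last requirement is implicit in \cite{XC20}, where it is the first step of the converse. Our converse allows the terminals to use local randomness and our codes need none, so the theorem holds under either convention.

\subsection{The Rate Region}

Consider the conditional covariances
\begin{equation}\label{eq:Sigma}
\bS_Y=\cov(\bX|\bY)=(\bK^{-1}+\bK_Y^{-1})^{-1},\qquad
\bS_Z=\cov(\bX|\bZ)=(\bK^{-1}+\bK_Z^{-1})^{-1}.
\end{equation}
Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\bS_Y^{-1}\bS_Z$, and let $q$ be the number that exceed $1$. For $R\ge0$ define
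\begin{equation}\label{eq:C}
C(R)=\max_{\substack{r_1,\dots,r_q\ge0\\ r_1+\dots+r_q\le R}}\ \sum_{i=1}^q f_i(r_i),
\qquad f_i(r)=\frac12\log\bigl(\lambda_i-(\lambda_i-1)e^{-2r}\bigr),
\end{equation}
with $C=0$ if $q=0$. The functions $f_1,\dots,f_q$ are increasing and Lipschitz on $[0,\infty)$, so $C$ is nondecreasing and continuous.

\begin{theorem}\label{thm:main}
For the sources above and $R_K,R_1,R_2\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] The triple $(R_K,R_1,R_2)$ is achievable.
\item[(ii)] There are $\bB_1,\bB_2\succeq\bzero$ with $\bB_1+\bB_2\prec\bK$ such that
\begin{align}
R_K-R_2&\le\frac12\log\frac{|\bK+\bK_Y-\bB_1|}{|\bK+\bK_Y-\bB_1-\bB_2|}
-\frac12\log\frac{|\bK+\bK_Z-\bB_1|}{|\bK+\bK_Z-\bB_1-\bB_2|},\label{eq:m1}\\
R_1+R_2&\ge\frac12\log\frac{|\bK|}{|\bK-\bB_1-\bB_2|}
-\frac12\log\frac{|\bK+\bK_Y|}{|\bK+\bK_Y-\bB_1-\bB_2|},\label{eq:m2}\\
R_1&\ge\frac12\log\frac{|\bK|}{|\bK-\bB_1|}
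-\frac12\log\frac{|\bK+\bK_Y|}{|\bK+\bK_Y-\bB_1|}.\label{eq:m3}
\end{align}
\item[(iii)] $R_K\le R_2+C(R_1+R_2)$.
\end{enumerate}
Whenever (ii) holds, it holds with $\bB_1=\bzero$.
\end{theorem}

\begin{proof}
Section \ref{sec:converse} shows that (i) implies (iii), and the Appendix shows that (iii) implies (i). The remaining assertions are proved in Section \ref{sec:matrix}.
\end{proof}

The equivalence of (i) and (ii) is \cite[Theorem 2]{XC20}. The condition $\bB_1+\bB_2\prec\bK$ is understood there, since $\bK-\bB_1-\bB_2$ stands for a nonsingular conditional covariance.

\begin{remark}
Let $q\ge1$ and $g_i=1-1/\lambda_i$ for $i\le q$. Each $f_i$ is concave, with $f_i'(r)=g_ie^{-2r}/(1-g_ie^{-2r})$. Equalizing the slopes parametrizes the graph of $C$ by a water level $0<\theta\le g_1$:
\begin{equation}
R=\frac12\sum_{i:\,g_i>\theta}\log\frac{g_i}{\theta},\qquad
C(R)=\frac12\sum_{i:\,g_i>\theta}\log\frac{1-\theta}{1-g_i}.
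\end{equation}
This is the formula of \cite[Theorem 2]{LCV16}, which to our knowledge had been established only under the commutativity condition of that paper. It agrees with the slope $\lambda_1-1$ at $R=0$ from \cite[Theorem 5]{LCV16}, and with the limit $\frac12\sum_{i\le q}\log\lambda_i$ from \cite[Eq.~(3)]{WO11}. The proof below uses only \eqref{eq:C}.
\end{remark}

\section{The Converse of Theorem \ref{thm:main}}\label{sec:converse}

\subsection{The Extremal Inequality}

Multiplying $\bX,\bY,\bZ$ by one invertible matrix $\bA$ replaces every covariance $\mathbf{M}$ by $\bA\mathbf{M}\bA^{\mathsf T}$. If $\bB_1,\bB_2$ are transformed in the same way, none of (i)--(iii) is affected. Take $\bA=\mathbf{O}^{\mathsf T}\bS_Y^{-1/2}$, where the orthogonal matrix $\mathbf{O}$ diagonalizes $\bS_Y^{-1/2}\bS_Z\bS_Y^{-1/2}$. We may thus assume from now on that
\begin{equation}\label{eq:normal}
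\bS_Y=\bI,\qquad \bS_Z=\diag(\lambda_1,\dots,\lambda_p).
\end{equation}
The matrices $\bK,\bK_Y,\bK_Z$ need not be diagonal.

Introduce a supplementary observation
\begin{equation}\label{eq:T}
\bT=\bG^{1/2}\bX+\bN,\qquad \bG=\diag(g_1,\dots,g_p),\qquad g_i=\max\{1-1/\lambda_i,\,0\},
\end{equation}
where $\bN\sim\mathcal N(\bzero,\bI)$ is drawn afresh at each time, independently of everything else. The pair $(\bZ,\bT)$ will be Bob's enhanced observation. The inequality we need is the following.

\begin{theorem}\label{thm:ext}
If $W\to\bX^n\to(\bZ^n,\bT^n)$ is a Markov chain and $I(W;\bX^n)<\infty$, then
\begin{equation}\label{eq:ext}
\frac1n I(W;\bT^n|\bZ^n)\le C\Bigl(\frac1n I(W;\bX^n|\bZ^n,\bT^n)\Bigr).
\end{equation}
\end{theorem}

\subsection{Two Lemmas}

The first lemma says that $(\bZ,\bT)$ is at least as informative as $\bY$.

\begin{lemma}\label{lem:enh}
Let $W\to\bX^n\to(\bY^n,\bZ^n,\bT^n)$ be a Markov chain. From $(\bZ^n,\bT^n)$ and independent noise one can form $\hat\bY^n$ such that $(W,\bX^n,\hat\bY^n)$ has the same law as $(W,\bX^n,\bY^n)$.
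\end{lemma}

\begin{proof}
By \eqref{eq:Sigma} and \eqref{eq:normal}, $\bK_Y^{-1}-\bK_Z^{-1}=\bS_Y^{-1}-\bS_Z^{-1}\preceq\bG$. Hence $\tilde\bK=(\bK_Z^{-1}+\bG)^{-1}\preceq\bK_Y$. Now
\begin{equation}
\tilde\bK\bigl(\bK_Z^{-1}\bZ+\bG^{1/2}\bT\bigr)=\bX+\tilde\bK\bigl(\bK_Z^{-1}\bN_Z+\bG^{1/2}\bN\bigr),
\end{equation}
and the last term is Gaussian with covariance $\tilde\bK$. Add independent $\mathcal N(\bzero,\bK_Y-\tilde\bK)$ noise at each time. The total noise is i.i.d.\ $\mathcal N(\bzero,\bK_Y)$ and independent of $(W,\bX^n)$, as is $\bY^n-\bX^n$.
\end{proof}

The second is the classical conditional EPI. For a random vector $A$ in $\mathbb R^n$, write $\nu(A|S)=(2\pi e)^{-1}e^{2h(A|S)/n}$.

\begin{lemma}[\cite{S59,B74}; see also {\cite[Ch.~2]{EK11}}]\label{lem:epi}
Let $A$ have finite second moments and finite $h(A|S)$, and let $N\sim\mathcal N(\bzero,\bI_n)$ be independent of $(A,S)$. Then, for $g>0$,
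\begin{equation}
\nu(\sqrt g\,A+N|S)\ge g\,\nu(A|S)+1 .
\end{equation}
\end{lemma}

This is the Shannon--Stam inequality for each value of $S$, averaged using the convexity of $x\mapsto\log(ge^x+1)$.

\subsection{Proof of Theorem \ref{thm:ext}}

Let $X_i,T_i,N_i\in\mathbb R^n$ list the $i$th coordinates of $\bX^n,\bT^n,\bN^n$ over time, so that $T_i=\sqrt{g_i}X_i+N_i$. Since $\bS_Z$ is diagonal, the pairs $(X_i,T_i)$, $1\le i\le p$, are conditionally independent given $\bZ^n$. Set $S_i=(W,\bZ^n,T_1,\dots,T_{i-1})$, and note that $N_i$ is independent of $(X_i,S_i)$. Define $k_i,r_i\ge0$ by
\begin{equation}\label{eq:kr}
nk_i=h(T_i|\bZ^n)-h(T_i|S_i),\qquad nr_i=h(X_i|\bZ^n,T_i)-h(X_i|S_i,T_i).
\end{equation}
All differential entropies in this proof are finite: without $W$ they are entropies of nondegenerate Gaussian laws, and conditioning on $W$ lowers them by at most $I(W;\bX^n)$. We have
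\begin{align}
I(W;\bT^n|\bZ^n)&\overset{(a)}{=}n\sum_{i=1}^p k_i,\label{eq:sumk}\\
I(W;\bX^n|\bZ^n,\bT^n)&\overset{(a)}{=}\sum_{i=1}^p\bigl[h(X_i|\bZ^n,T_i)-h(X_i|W,\bZ^n,\bT^n,X_1,\dots,X_{i-1})\bigr]
\overset{(b)}{\ge}n\sum_{i=1}^p r_i,\label{eq:sumr}
\end{align}
where
\begin{enumerate}
\item[(a)] uses the chain rule and the conditional independence of the pairs;
\item[(b)] holds because dropping conditions cannot decrease entropy.
\end{enumerate}

If $i>q$, then $T_i=N_i$ and $k_i=0$. Let $i\le q$. Given $\bZ^n$, the entries of $T_i$ are independent Gaussians of variance $g_i\lambda_i+1=\lambda_i$. Given $(\bZ^n,T_i)$, the entries of $X_i$ are independent Gaussians of variance $(1/\lambda_i+g_i)^{-1}=1$. Thus \eqref{eq:kr} reads
\begin{equation}
\nu(T_i|S_i)=\lambda_ie^{-2k_i},\qquad \nu(X_i|S_i,T_i)=e^{-2r_i}.
\end{equation}
Expanding $h(X_i,T_i|S_i)$ in both orders gives $h(X_i|S_i)+h(N_i)=h(T_i|S_i)+h(X_i|S_i,T_i)$, so $\nu(X_i|S_i)=\lambda_ie^{-2k_i-2r_i}$. As $g_i\lambda_i=\lambda_i-1$, Lemma \ref{lem:epi} yields
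\begin{equation}
\lambda_ie^{-2k_i}\ge(\lambda_i-1)e^{-2k_i-2r_i}+1 .
\end{equation}
After multiplication by $e^{2k_i}$, this is $k_i\le f_i(r_i)$. Summing over $i\le q$ and using \eqref{eq:sumk}, \eqref{eq:sumr} and \eqref{eq:C} proves \eqref{eq:ext}. \hfill$\square$

\subsection{Proof that (i) Implies (iii)}

Take a sequence of codes achieving $(R_K,R_1,R_2)$, and let $W=(K_1,M_1,M_2)$. By Lemma \ref{lem:enh}, data processing and Fano's inequality,
\begin{equation}\label{eq:fano}
H(K_1|M_1,M_2,\bZ^n,\bT^n)\le H(K_1|M_1,M_2,\bY^n)\le n\epsilon_n,
\end{equation}
with $\epsilon_n\to0$. Therefore
\begin{equation}\label{eq:comm}
I(W;\bX^n|\bZ^n,\bT^n)\le H(W|\bZ^n,\bT^n)\le n(R_1+R_2+\epsilon_n).
\end{equation}
The entropy of the key satisfies
\begin{align}
H(K_1)-nR_L^{(n)}&\le H(K_1|M_1,\bZ^n)\\
&\le nR_2+H(K_1|M_1,M_2,\bZ^n)\\
&\overset{(a)}{\le} nR_2+I(K_1;\bT^n|M_1,M_2,\bZ^n)+n\epsilon_n\\
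&\le nR_2+I(W;\bT^n|\bZ^n)+n\epsilon_n\\
&\overset{(b)}{\le} nR_2+nC(R_1+R_2+\epsilon_n)+n\epsilon_n,
\end{align}
where
\begin{enumerate}
\item[(a)] uses \eqref{eq:fano};
\item[(b)] uses \eqref{eq:comm} and Theorem \ref{thm:ext}, which applies because $W$ takes finitely many values.
\end{enumerate}
Divide by $n$ and let $n\to\infty$. Since $C$ is continuous, (iii) follows. \hfill$\square$

\section{The Matrix Form of Theorem \ref{thm:main}}\label{sec:matrix}

We repeatedly use the identity $I(U;\bX|A)=I(U;\bX)-I(U;A)$, valid when $U\to\bX\to A$ is a Markov chain and $I(U;\bX)<\infty$.

\subsection{Proof that (iii) Implies (ii)}

Given $R\ge0$, let $r_1,\dots,r_q$ attain the maximum in \eqref{eq:C}. Define
\begin{equation}\label{eq:U}
U_R=\bD^{1/2}\bX+\bN',\qquad \bD=\diag(e^{2r_1}-1,\dots,e^{2r_q}-1,0,\dots,0),
\end{equation}
with $\bN'\sim\mathcal N(\bzero,\bI)$ independent of the sources. By \eqref{eq:normal},
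\begin{align}
I(U_R;\bX|\bY)&=\tfrac12\log|\bI+\bD|=\sum_{i=1}^q r_i\le R,\label{eq:U1}\\
I(U_R;\bY)-I(U_R;\bZ)&=I(U_R;\bX|\bZ)-I(U_R;\bX|\bY)
=\sum_{i=1}^q\frac12\log\frac{1+\lambda_i(e^{2r_i}-1)}{e^{2r_i}}=C(R).\label{eq:U2}
\end{align}
Take $R=R_1+R_2$, $\bB_1=\bzero$ and $\bB_2=\bK-\cov(\bX|U_R)=\bK-(\bK^{-1}+\bD)^{-1}$. Then $\bzero\preceq\bB_2\prec\bK$, and the right sides of \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3} are $I(U_R;\bY)-I(U_R;\bZ)$, $I(U_R;\bX|\bY)$ and $0$. Hence (iii) implies (ii) with $\bB_1=\bzero$. \hfill$\square$

\subsection{Proof that (ii) Implies (iii)}

This direction comes from the case $n=1$ of Theorem \ref{thm:ext}.

\begin{corollary}\label{cor}
If $V\to U\to\bX\to(\bY,\bZ)$ is a Markov chain and $I(U;\bX)<\infty$, then
\begin{equation}
I(U;\bY|V)-I(U;\bZ|V)\le C\bigl(I(U;\bX|\bY)\bigr).
\end{equation}
\end{corollary}

\begin{proof}
Let $W=(U,V)$. Lemma \ref{lem:enh} and data processing give
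\begin{align*}
I(U;\bY|V)-I(U;\bZ|V)&\le I(U;\bZ,\bT|V)-I(U;\bZ|V)=I(U;\bT|\bZ,V)\le I(W;\bT|\bZ),\\
I(W;\bX|\bZ,\bT)&=I(U;\bX)-I(U;\bZ,\bT)\le I(U;\bX)-I(U;\bY)=I(U;\bX|\bY).
\end{align*}
Now apply Theorem \ref{thm:ext}.
\end{proof}

Given $\bB_1,\bB_2$ as in (ii), write $\bX=V+V'+V''$ with independent centered Gaussian summands of covariances $\bB_1$, $\bB_2$ and $\bK-\bB_1-\bB_2$, independent of $(\bN_Y,\bN_Z)$. Let $U=(V,V')$. Then $I(U;\bX)<\infty$, and the right sides of \eqref{eq:m1} and \eqref{eq:m2} are $I(U;\bY|V)-I(U;\bZ|V)$ and $I(U;\bX|\bY)$. Corollary \ref{cor} and the monotonicity of $C$ give (iii). \hfill$\square$

\begin{remark}
The extremal inequality \cite[Theorem 3]{XC20} states that, for $\mu_1,\mu_2,\mu_3\ge0$, the quantity
\[
\mu_1\bigl[I(U;\bZ|V)-I(U;\bY|V)\bigr]+\mu_2I(U;\bX|\bY)+\mu_3I(V;\bX|\bY)
\]
is at least its minimum over Gaussian pairs. For $(U,V)$ as in Corollary \ref{cor} this is now immediate. Replace $V$ by a constant and $U$ by $U_R$ with $R=I(U;\bX|\bY)$. By the corollary, \eqref{eq:U1} and \eqref{eq:U2}, none of the three terms increases.
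\end{remark}

\begin{remark}
The equivalence of (i) and (iii) extends to $\bY=\bH_Y\bX+\bN_Y$ and $\bZ=\bH_Z\bX+\bN_Z$, for rectangular $\bH_Y,\bH_Z$ of any rank and positive definite noise covariances. Whiten each noise, define $\bS_Y,\bS_Z$ as the conditional covariances, and change coordinates in $\bX$ alone to obtain \eqref{eq:normal}. Only the proof of Lemma \ref{lem:enh} needs adjusting. The stacked vector $(\bZ,\bT)$ equals $\tilde\bH\bX$ plus standard Gaussian noise, where $\tilde\bH^{\mathsf T}\tilde\bH=\bH_Z^{\mathsf T}\bH_Z+\bG\succeq\bH_Y^{\mathsf T}\bH_Y$. Hence $\bH_Y=\mathbf F\tilde\bH$ for a contraction $\mathbf F$. To form $\hat\bY$, apply $\mathbf F$ to $(\bZ,\bT)$ and add independent $\mathcal N(\bzero,\bI-\mathbf F\mathbf F^{\mathsf T})$ noise.
\end{remark}

\section{Conclusion}

In the model of Section II, the largest key rate is $R_2+C(R_1+R_2)$. It depends on the sources only through the eigenvalues of $\bS_Y^{-1}\bS_Z$ that exceed $1$. Once these two conditional covariances are diagonal, the converse needs only data processing, Fano's inequality, the chain rule and the classical EPI.

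\appendix[The Achievability of Theorem \ref{thm:main}]

We use the likelihood encoder \cite{SCP16} as in \cite{LCV16}. As in \cite{XC20}, the private message also becomes part of the key. Write $\|\cdot\|$ for total variation distance, normalized to lie in $[0,1]$.

Two standard random coding facts are needed. Let $(U,A)$ be jointly Gaussian with $I(U;A)<\infty$. Draw $e^{n\rho+o(n)}$ codewords independently from $P_U^n$, select one uniformly, and pass it through the memoryless channel $P_{A|U}$. On average over the codebook, the following hold as $n\to\infty$.
\begin{itemize}
\item \emph{Soft covering} \cite{HV93,C13}: if $\rho>I(U;A)$, the total variation distance between the output law and $P_A^n$ tends to $0$.
\item \emph{Channel coding} \cite[Ch.~7]{G68}: if $\rho<I(U;A)$, the index can be recovered from the output with error probability tending to $0$.
\end{itemize}

Fix $R_1,R_2$ and put $R=R_1+R_2$. An achievable key rate can be lowered by merging key values into classes of nearly equal size. A limit of achievable key rates is achievable, by a diagonal choice of codes. It therefore suffices to approach $R_2+C(R)$. We let Alice randomize, and remove the randomness at the end.

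If $C(R)=0$, Alice sends a uniformly random key over the private link. Otherwise take any $\delta\in(0,R/2)$ small enough that $C(R-2\delta)>2\delta$. Let $U=U_{R-2\delta}$ be given by \eqref{eq:U}, and set
\[
\rho_1=C(R-2\delta)-2\delta,\qquad \rho_2=I(U;\bZ)+\delta .
\]
By \eqref{eq:U2}, $\rho_1+\rho_2=I(U;\bY)-\delta$. Together with \eqref{eq:U1}, this gives
\begin{equation}\label{eq:rates}
R+\rho_1+\rho_2>I(U;\bX),\qquad \rho_2>I(U;\bZ),\qquad \rho_1+\rho_2<I(U;\bY).
\end{equation}

\emph{Codebook generation}: Draw independent codewords $u^n(\ell)$ from $P_U^n$, indexed by $\ell=(m_1,m_2,j_1,j_2)$. The four components range over sets of sizes $\lfloor e^{nR_1}\rfloor$, $\lfloor e^{nR_2}\rfloor$, $\lfloor e^{n\rho_1}\rfloor$ and $\lfloor e^{n\rho_2}\rfloor$. Define an auxiliary law $Q$ as follows: $L=(M_1,M_2,J_1,J_2)$ is uniform, $\bX^n$ is the output of $P_{\bX|U}^n$ on input $u^n(L)$, and $(\bY^n,\bZ^n)$ is the output of $P_{\bY\bZ|\bX}^n$ on input $\bX^n$.

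Apply soft covering to the whole codebook, soft covering again for each fixed $(m_1,m_2,j_1)$, and channel coding for each fixed $(m_1,m_2)$. By the three inequalities in \eqref{eq:rates}, the codebook averages of
\begin{equation}\label{eq:three}
\|Q_{\bX^n}-P_{\bX}^n\|,\qquad
\|Q_{M_1M_2J_1\bZ^n}-Q_{M_1M_2J_1}\times P_{\bZ}^n\|,\qquad
Q\{\hat J_1\ne J_1\}
\end{equation}
tend to $0$, where $\hat J_1$ is a suitable function of $(M_1,M_2,\bY^n)$. Fix codebooks for which the sum of these three quantities tends to $0$.

\emph{Encoding and decoding}: Alice draws $L$ from $Q_{L|\bX^n}$, sends $M_1$ and $M_2$, and sets $K_1=(M_2,J_1)$. Bob sets $K_2=(M_2,\hat J_1)$. The actual law of $(L,\bX^n,\bY^n,\bZ^n)$ and $Q$ have the same conditional law given $\bX^n$. Their distance is therefore the first quantity in \eqref{eq:three}, and $P_e^{(n)}\to0$.

\emph{Key leakage rate}: Let $\mathcal K$ be the key alphabet and $E=(M_1,\bZ^n)$. By \eqref{eq:three}, the actual law of $(K_1,E)$ is within some $\eta_n\to0$ of a law under which $K_1$ is uniform and independent of $E$. The distance of $P_{K_1|E}$ from uniform thus has mean at most $2\eta_n$. A law on $\mathcal K$ at distance $d$ from uniform has entropy at least $(1-d)\log|\mathcal K|-\log2$, by Fano's inequality for a maximal coupling. Hence
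\begin{equation}
\log|\mathcal K|\ge H(K_1)\ge H(K_1|E)\ge(1-2\eta_n)\log|\mathcal K|-\log2 .
\end{equation}
So $H(K_1)/n\to R_2+\rho_1$ and $I(K_1;E)=o(n)$. By Fano's inequality, $I(K_2;E)\le I(K_1;E)+H(K_2|K_1)=o(n)$ as well. As $\delta\to0$, the key rate $R_2+\rho_1$ tends to $R_2+C(R)$.

\emph{Removing the randomness}: In both cases, Alice's random choice can be made a function of $\bX^n$ and one independent uniform variable on $[0,1]$. She obtains this variable from one extra source sample $\bX(n+1)$. Eve then also sees $\bZ(n+1)$, which increases the leaked information by at most $I(K_j,E;\bZ(n+1))\le I(\bX;\bZ)$. This is a constant, so the resulting deterministic codes of length $n+1$ achieve the same rates. \hfill$\square$

\end{document}
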